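# When Is Policy Smoothing Tight? A Converse to the Adaptive Neyman–Pearson Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy smoothing certifies the expected reward of a reinforcement learning (RL) agent against an adaptive adversary with a total $\ell_2$ budget. The certificate is known to be attained by a specially constructed one-step game. We ask which other games attain it. Our main result is a converse to the adaptive Neyman–Pearson lemma. To every game we attach a *deficit* $D$, defined on unattacked episodes with no optimization over adversaries. At any fixed budget, the true worst-case reward exceeds the certificate by $D^{1\pm o(1)}$ as $D\to0$, with explicit bounds independent of the dimension and the horizon. The upper bound comes from a closed-form attack with no tuning parameter. We then study win/lose games in which no single step is decisive. A static perturbation attains the certificate only on half-spaces, but in the continuous-time limit an adaptive adversary attains it on *every* event. For memoryless agents with $k$ actions the certificate is instead loose, and we find the best constant by which it can be improved. With two actions, the certified budget grows by the factor $\sqrt{\pi/2}$.

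## 1 Introduction

Neural network policies can be defeated by small perturbations of their observations. Randomized smoothing (Cohen et al., 2019) is a provable defense for classifiers that makes no assumption about the network. Kumar, Levine and Feizi (2022) extended it to RL by adding Gaussian noise to every observation. In their experiments, the reward of smoothed agents under attack stayed well above the certificate, and they left open whether the certificate or the attack was responsible. In this paper, we identify the property of a game that determines whether any attack can come close to the certificate.

**Problem setup.** A *game* is an environment together with a policy. It lasts $t$ rounds and ends with a total reward $R$, scaled to lie in $[0,1]$. In round $i$, the observation in $\mathbb R^d$ receives an adversarial perturbation $\epsilon_i$ and then fresh Gaussian noise of variance $\sigma^2$ per coordinate. The adversary knows the game and sees the whole past, and must satisfy $\sum_i\|\epsilon_i\|^2\le B^2$ in every episode.

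Let $b=B/\sigma>0$, and let $\mathrm{Opt}(b)$ be the infimum of the expected reward over all such adversaries. With exact clean probabilities in place of estimates, the guarantee of Kumar et al. (2022) is

$$\mathrm{Opt}(b)\ \ge\ \mathrm{Cert}(b):=\int_0^1\Phi\big(\Phi^{-1}(\mathbb P[R>x])-b\big)\,dx,$$

where $\Phi$ is the standard normal CDF. For a win/lose game with clean win probability $p$, this is $\Phi(\Phi^{-1}(p)-b)$.

**Objective.** We want to determine the *slack* $\mathrm{Opt}(b)-\mathrm{Cert}(b)$ of a given game without solving the adversary's control problem.

**Worst-case vs. per-game tightness.** The known tightness result exhibits one game with zero slack, in which the outcome depends on whether the first noisy observation lies in a half-space. In the static setting, half-spaces are the only events with zero slack. One might therefore expect a long game with complicated rules to be much more robust than its certificate. We show that this is false in general, because an adaptive adversary can exploit the game one step at a time.

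**Technical contributions.** We introduce the *paced attack*. It moves against the gradient of the value function, with a step size equal to the remaining budget divided by the remaining uncertainty in the reward. We prove that its first-order effect bounds that of every other adversary (Lemma 3). This gives a two-sided estimate of the slack of every game (Theorem 1), and a certificate that is strictly larger than $\mathrm{Cert}$ whenever the slack is positive (Corollary 1).

We then consider win/lose games whose win probability changes gradually. If a share $\rho^2$ of the variance of each change is linear in the noise, the worst-case win probability is asymptotically $\Phi(\Phi^{-1}(p)-\rho b)$, whatever the rules of the game (Theorem 2). Every event of a Brownian path has $\rho=1$ in the limit (Corollary 2). A memoryless agent with $k$ actions has $\rho\le\rho_k<1$, where $\rho_k$ comes from optimal $k$-level quantization of a Gaussian (Corollary 3).

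## 2 Prior Work

**Certified RL.** Kumar et al. (2022) combine their adaptive Neyman–Pearson lemma with the CDF method of Kumar et al. (2020). Wu et al. (2022) certify actions and rewards by functional smoothing. Mu et al. (2024) use $f$-divergence relaxations, and Li et al. (2026) treat risk-sensitive objectives. These works give lower bounds on the attacked reward. We also prove upper bounds for each game. Our lower bounds improve on $\mathrm{Cert}$, which is the best possible bound based only on the clean reward distribution (Appendix A).

**Adaptive attacks.** Zhang et al. (2021) learn observation attacks by RL. Attacks that follow the conditional expectation of the outcome are standard in coin tossing and computational concentration of measure (Haitner and Karidi-Heller, 2020; Etesami et al., 2020). The closest Gaussian result is the online transport of Beigi et al. (2025), whose algorithm sees each sample before modifying it and pays an expected cost. Our adversary acts before the noise is drawn and has a hard budget. The potential function in our proof of Theorem 2 has the form of the value function in Kulldorff's (1993) goal-reaching problem, with budget in place of time.

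**Static settings.** Levine et al. (2020) and Mohapatra et al. (2020) sharpen smoothing certificates using the gradient norm. Corollary 1 extends their certificate to adaptive adversaries and real rewards. Measuring the distance from extremality by a first moment follows Eldan (2015). The constants $\rho_k$ come from Max (1960) and Lloyd (1982). Jin and Dai (2025) show the related fact that releasing only the signs of Gaussian-noised values amplifies differential privacy.

## 3 Preliminaries and Notations

We use the two-system model of Kumar et al. (2022), rescaled so that $\sigma=1$. In round $i$, the game emits a token $\tau_i$, containing the state, the observation and the previous action. It receives an offset $\eta_i\sim\mathcal N(\epsilon_i,\mathrm{Id})$. Each token is drawn from a fixed kernel given the earlier tokens and offsets, and a last token $\tau_{t+1}$ contains $R$. No Markov property is assumed.

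A round is *idle* if the game never uses its offset. By prepending an idle round if necessary, we assume that $\tau_1$ is constant. Let $\mathcal F_i$ be generated by $(\tau_1,\eta_1,\dots,\eta_i,\tau_{i+1})$. By conditioning on the adversary's random seed, it suffices to consider deterministic adversaries, for which $\epsilon_i$ is $\mathcal F_{i-1}$-measurable. The remaining squared budget

$$r_i=b^2-\sum_{j\le i}\|\epsilon_j\|^2$$

is then also $\mathcal F_{i-1}$-measurable.

We write $\mathbb P,\mathbb E$ for the clean game, $\mathbb P_i,\mathbb E_i$ for conditioning on $\mathcal F_i$, and $\mathbb E^\epsilon$ for the attacked game. Let $\varphi=\Phi'$ and $I(v)=\varphi(\Phi^{-1}(v))$, with $I(0)=I(1)=0$. Define the *value gradient* and the *spread* by

$$g_i=\mathbb E_{i-1}[R\,\eta_i],\qquad S_i=\int_0^1 I\big(\mathbb P_i[R>x]\big)\,dx .$$

The vector $g_i$ is the gradient at zero of the conditional expected reward with respect to a perturbation in round $i$ alone. The spread measures how uncertain the reward still is. In a win/lose game, it is $I$ of the current win probability.

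## 4 Tightness of Policy Smoothing

### 4.1 Converse to the Adaptive Neyman–Pearson Lemma

We start from two known facts, adapted to our setting. All proofs are in the appendix.

**Lemma 1 (Gaussian Statistic of an Adversary).** *Fix an adversary, let $\xi$ be an independent standard normal variable, and put*

$$G=\frac1b\Big(\sqrt{r_t}\,\xi-\sum_i\langle\epsilon_i,\eta_i\rangle\Big),\qquad L(y)=e^{-by-b^2/2}.$$

*In the clean game, $G$ is standard normal. Moreover,*

$$\mathbb E^\epsilon R=\mathbb E[R\,L(G)],\qquad b\,\mathbb E[RG]=-\mathbb E\sum_i\langle\epsilon_i,g_i\rangle .$$

This is the fact behind the adaptive Neyman–Pearson lemma, and behind fully adaptive composition of Gaussian differential privacy (Smith and Thakurta, 2022). The quantity $b\,\mathbb E[RG]$ is the adversary's first-order damage.

**Lemma 2 (Gradient–Spread Inequality).** *In every round,*

$$\|g_i\|^2+(\mathbb E_{i-1}S_i)^2\le S_{i-1}^2 .$$

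This is the reverse Bobkov inequality of Barthe et al. (2001), integrated over reward thresholds. It says that a round with a large gradient must resolve much of the remaining uncertainty.

In particular, $w_i=g_i/S_{i-1}$ has norm at most one (we set $w_i=0$ if $S_{i-1}=0$). So the following **paced attack** never exceeds its budget:

$$\epsilon_i=-\sqrt{r_{i-1}}\;w_i .$$

Let $\mathrm{Att}(b)$ be the expected reward under this attack. Its remaining budget satisfies $r_i=r_{i-1}(1-\|w_i\|^2)$. By Lemma 1, its value of $\mathbb E[RG]$ is

$$K_0=\mathbb E\sum_{i=1}^t\|w_i\|^2\,S_{i-1}\prod_{j<i}\sqrt{1-\|w_j\|^2}.\tag{1}$$

We define the **deficit** of the game as

$$D=S_0-K_0 .$$

It lies in $[0,S_0]$, involves only the clean game, and does not depend on the budget. The next lemma is the key step.

**Lemma 3 (Comparison with the Paced Attack).** *For every adversary,*

$$|\mathbb E[RG]|\ \le\ \sqrt{S_0K_0}\ \le\ S_0-D/2 .$$

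To first order, the certificate allows damage $bS_0$, and the paced attack falls short of this by $bD$. The lemma says that no adversary can recover more than half of that shortfall. Our main theorem extends the comparison to all budgets.

**Theorem 1 (Two-Sided Estimate of the Slack).** *Let $\Gamma(x)=\exp\big(b^2/2+2b\sqrt{\ln(5/x)}\big)$. For every game and every $b>0$,*

$$\frac{bD}{2\,\Gamma(D/2)}\ \le\ \mathrm{Opt}(b)-\mathrm{Cert}(b)\ \le\ \mathrm{Att}(b)-\mathrm{Cert}(b)\ \le\ bD\,\Gamma(D),$$

*where both outer terms are read as zero if $D=0$.*

Thus, along any sequence of games, the following are equivalent:

- the slack tends to zero at one fixed budget;
- the deficit tends to zero;
- the gap between the paced attack and the certificate tends to zero at every budget.

In particular, if the paced attack stays away from the certificate, so does every other attack. Appendix A shows that the factor $2$ and the order of $\ln\Gamma$ as $D\to0$ cannot be improved.

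We can also extract the best certificate that uses a lower bound on the deficit.

**Corollary 1 (Deficit Certificate).** *$\mathrm{Opt}(b)$ is at least the infimum of $\mathbb E[R'L(G)]$ over all pairs $(R',G)$ such that $R'$ has the clean law of $R$, $G$ is standard normal, and $|\mathbb E[R'G]|\le\sqrt{S_0(S_0-D)}$. No larger bound holds for all games with this reward law and deficit at least $D$. For a win/lose game with $0<p<1$, the bound equals*

$$\Phi(y_2+b)-\Phi(y_1+b),$$

*where $y_1<y_2\le\infty$ satisfy $\Phi(y_2)-\Phi(y_1)=p$ and $\varphi(y_1)-\varphi(y_2)=\sqrt{S_0(S_0-D)}$.*

### 4.2 Games Without a Decisive Step

Now let $R\in\{0,1\}$ and $p=\mathbb ER$. For example, $R$ may indicate that the total score exceeds a threshold. Put

$$V_i=\mathbb E_iR,\qquad X_i=V_i-V_{i-1},\qquad s_i^2=\mathbb E_{i-1}X_i^2,\qquad \Lambda=\mathbb E\sum_i|X_i|^3 .$$

Since $\mathbb E\sum_iX_i^2=p(1-p)$, the quantity $\Lambda$ is small whenever the changes $X_i$ are all small.

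Given the past, the best linear approximation of $X_i$ in terms of the noise is $\langle g_i,\eta_i\rangle$. It explains a share $\|g_i\|^2/s_i^2\le1$ of the variance. For $\rho\in(0,1]$, we measure how far this share lies below or above $\rho^2$ by

$$\nu^-=\mathbb E\sum_i\big(\rho^2s_i^2-\|g_i\|^2\big)_+,\qquad \nu^+=\mathbb E\sum_i\big(\|g_i\|^2-\rho^2s_i^2\big)_+ .$$

**Theorem 2 (Universal Robustness Curve).** *For all $b>0$, $\rho\in(0,1]$ and $\alpha>0$, there is a constant $C=C(b,\rho,\alpha)$ such that every win/lose game, of any dimension and horizon, satisfies*

$$\text{(a)}\quad \mathrm{Opt}(b)\le\Phi(\Phi^{-1}(p)-\rho b)+\alpha+C\sqrt{\Lambda+\nu^-},$$

$$\text{(b)}\quad \mathrm{Opt}(b)\ge\Phi(\Phi^{-1}(p)-\rho b)-\alpha-C\sqrt{\Lambda+\nu^+}.$$

*In (b), idle rounds may be omitted from the sum defining $\Lambda$.*

When $\Lambda$ and $\nu^\pm$ tend to zero, the limiting robustness curve depends on the game only through $p$ and $\rho$. All the hypotheses concern the clean game. The adversary remains free to spend its budget in a few large perturbations.

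## 5 Examples

### 5.1 Continuous Control

Let $E$ be any Borel set of continuous paths $[0,1]\to\mathbb R^d$, with Wiener measure $p$. Consider a $t$-round game in which the state starts at $0$ and moves by $\eta_i/\sqrt t$ during the time interval $[(i-1)/t,\,i/t]$. The environment interpolates each move by an independent Brownian bridge, and the token shows the path so far. The agent wins if the path lies in $E$. The clean path is a Brownian motion, so the win probability is $p$ for every $t$.

**Corollary 2 (Every Event Is a Worst Case).** *For every $E$ and $b$, both $\mathrm{Opt}(b)$ and $\mathrm{Att}(b)$ tend to $\Phi(\Phi^{-1}(p)-b)$ as $t\to\infty$.*

Adaptivity is essential here. Take $d=1$, divide $[0,1]$ into $m$ equal intervals with $m$ dividing $t$, and let $E$ be the event that the product of the $m$ increments is positive. A fixed perturbation shifts the standardized increments by numbers $c_j$ with $\sum_jc_j^2\le b^2$. It changes the win probability by

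$$\tfrac12\prod_j|2\Phi(c_j)-1|\ \le\ \tfrac12(b^2/m)^{m/2}.$$

For large $m$ this is negligible, while the paced attack lowers the win probability from $1/2$ to nearly $\Phi(-b)$.

### 5.2 Finite Action Spaces

Call an agent *memoryless with $k$ actions* if each offset affects the rest of the game only through the current action, which takes at most $k\ge2$ values. The policy may be randomized and may depend on earlier actions. The environment is arbitrary.

Let $A_i$ be the *advantage* of the action taken in round $i$. This is the win probability given the past and that action, minus the win probability given the past. For a standard normal $\zeta$, define

$$\rho_k^2=1-\min_{c_1,\dots,c_k\in\mathbb R}\ \mathbb E\min_j(\zeta-c_j)^2 .$$

Thus $\rho_2=\sqrt{2/\pi}\approx0.80$, $\rho_3\approx0.90$ and $\rho_4\approx0.94$ (Max, 1960).

**Corollary 3 (Certificate for $k$ Actions).** *For every memoryless agent with $k$ actions in a win/lose game, and every $\alpha>0$,*

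$$\mathrm{Opt}(b)\ \ge\ \Phi(\Phi^{-1}(p)-\rho_kb)-\alpha-C(b,\rho_k,\alpha)\Big(\mathbb E\sum_i|A_i|^3\Big)^{1/2}.$$

*The constant $\rho_k$ cannot be decreased.*

If $|A_i|\le a$ for all $i$, the last expectation is at most $a/4$. As the advantages shrink, the budget certified for a given win probability therefore grows by the factor $1/\rho_k$. For example, with two actions, $p=0.9$ and $b=1$, the limiting guarantee is about $0.69$, compared with $\mathrm{Cert}(1)\approx0.61$. For real rewards, the corollary can be applied at each threshold and integrated.

The improved bound is exact for a large class of games. Suppose that the actions determine all the tokens, and that each action is $\operatorname{sign}\langle u_i,\eta_i\rangle$ for a unit vector $u_i$ determined by the past. Then $X_i=\pm s_i\operatorname{sign}\langle u_i,\eta_i\rangle$, so $\|g_i\|=\rho_2s_i$ and $\nu^\pm=0$. Whatever the rules,

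$$\mathrm{Opt}(b)-\Phi\big(\Phi^{-1}(p)-\sqrt{2/\pi}\,b\big)\to0\qquad\text{as }\Lambda\to0 .$$

## 6 Conclusion

We showed that one statistic of the clean game determines the slack of the policy smoothing certificate up to a subpolynomial factor, and that one explicit attack nearly attains the certificate whenever any attack does. In win/lose games without a decisive step, what matters is how much of each change in the win probability is linear in the noise.

These results use exact conditional quantities. We have not estimated the deficit of trained agents or analyzed the cost of doing so. The constant in Theorem 2 is not optimized, so Corollary 3 should be read asymptotically. Agents that reuse noisy frames are covered by Theorems 1 and 2, but not by Corollary 3.

## A Tightness of the Bounds

**Theorem 1.** Let $t=d=1$, $0<c<1$ and $z\in\mathbb R$. The agent wins if $c\eta_1+\sqrt{1-c^2}\,\zeta>-z$, where the environment draws an independent standard normal $\zeta$. Then $S_0=\varphi(z)$, $g_1=c\varphi(z)$, $D=(1-c^2)\varphi(z)$ and $\mathrm{Opt}(b)=\Phi(z-cb)$. By the mean value theorem,

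$$\frac{\mathrm{Opt}(b)-\mathrm{Cert}(b)}{bD}=\frac{e^{\beta z-\beta^2/2}}{1+c}\qquad\text{for some }\beta\in[cb,b].$$

As $b\to0$, the ratio tends to $1/(1+c)$, which can be anywhere in $(1/2,1)$. As $z\to\pm\infty$ with $b$ and $c$ fixed, we have $|z|\sim\sqrt{2\ln(1/D)}$, and the ratio is $\exp(\pm\Theta(b\sqrt{\ln(1/D)}))$.

**Corollary 1.** Given a feasible pair $(R',G)$, let $t=d=1$ and draw the reward from the law of $R'$ given $G=\eta_1$. This game has $S_0K_0=\mathbb E[R'G]^2$, so its deficit is at least $D$. The perturbation $-b$ gives expected reward $\mathbb E[R'L(G)]$. In particular, taking $R'$ to be a nondecreasing function of $G$ attains $\mathrm{Cert}(b)$ for any reward law.

**Corollary 3.** Let $q$ be an optimal $k$-level quantizer of $\zeta$. Optimality gives $q(\zeta)=\mathbb E[\zeta\mid q(\zeta)]$. Hence $\mathbb Eq(\zeta)=0$ and $\mathbb Eq(\zeta)^2=\mathbb E[\zeta q(\zeta)]=\rho_k^2$.

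Take $d=1$ and actions $q(\eta_i)$, and put $Z=\sum_iq(\eta_i)/(\rho_k\sqrt t)$. The agent wins with probability $\Phi(t^{1/4}(Z+z))$. All advantages are $O(t^{-1/4})$, and $p\to\Phi(z)$ by the central limit theorem.

Under the perturbation $\epsilon_i=-b/\sqrt t$, the actions are independent and bounded, with mean $-\rho_k^2b/\sqrt t+O(1/t)$ and variance $\rho_k^2+o(1)$. So $Z$ converges in law to $\mathcal N(-\rho_kb,1)$, and the win probability tends to $\Phi(z-\rho_kb)$.

## B The Neyman–Pearson Lemma as an Identity

Let $G$ be standard normal, and let $h$ be a 0/1 variable on the same probability space, with mean $\Phi(z)$ for some $z\in\mathbb R$. Put $H=\mathbf 1\{G>-z\}$. Then

$$\mathbb E[H-h]=0,\qquad \mathbb E[HG]=\varphi(z),\qquad \mathbb E[HL(G)]=\Phi(z-b).$$

Since $(H-h)(G+z)\ge0$ and $L$ is decreasing,

$$\varphi(z)-\mathbb E[hG]=\mathbb E\big[|H-h|\,|G+z|\big],\tag{2}$$

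$$\mathbb E[hL(G)]-\Phi(z-b)=\mathbb E\big[|H-h|\,|L(G)-L(-z)|\big].\tag{3}$$

By (2), $\mathbb E[hG]\le I(\mathbb Eh)$, which also holds trivially when $\mathbb Eh\in\{0,1\}$. By (3), an adversary attains the certificate exactly when $h=H$ almost surely. For a fixed perturbation, this makes the winning event a half-space.

## C Proof of Lemma 1

For real $\lambda$, the process

$$M_i^\lambda=\exp\sum_{j\le i}\Big(\lambda\langle\epsilon_j,\eta_j\rangle-\frac{\lambda^2}2\|\epsilon_j\|^2\Big)$$

is a martingale with mean one in the clean game. Integrating over $\xi$ gives

$$\mathbb E_t\,e^{-\lambda bG-\lambda^2b^2/2}=M_t^\lambda .$$

So $G$ has the moment generating function of a standard normal variable.

The clean and attacked games use the same token kernels, so their likelihood ratio is $M_t^1=\mathbb E_tL(G)$. This gives the formula for $\mathbb E^\epsilon R$. The last identity follows from $\mathbb E[R\sqrt{r_t}\,\xi]=0$ and $\mathbb E_{i-1}[R\langle\epsilon_i,\eta_i\rangle]=\langle\epsilon_i,g_i\rangle$. ∎

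## D Proof of Lemma 2

Fix a threshold $x$ and condition on $\mathcal F_{i-1}$. Let $v=\mathbb P_i[R>x]$ and $h=\mathbf 1\{\xi>-\Phi^{-1}(v)\}$, where $\xi$ is an independent standard normal variable. Then $\mathbb E_{i-1}h=\mathbb P_{i-1}[R>x]$, and

$$\mathbb E_{i-1}\big[h\cdot(\eta_i,\xi)\big]=\big(\mathbb E_{i-1}[\mathbf 1\{R>x\}\eta_i],\ \mathbb E_{i-1}I(v)\big)\in\mathbb R^{d+1}.$$

The projection of $(\eta_i,\xi)$ on any unit vector is standard normal. By (2), the displayed vector therefore has norm at most $I(\mathbb P_{i-1}[R>x])$. Its integral over $x\in[0,1]$ is $(g_i,\mathbb E_{i-1}S_i)$, which has norm at most $S_{i-1}$ by the triangle inequality. ∎

## E Proof of Lemma 3

Define $K_t=0$ and

$$K_{i-1}=\|w_i\|^2S_{i-1}+\sqrt{1-\|w_i\|^2}\ \mathbb E_{i-1}K_i .$$

Unrolling this recursion gives the $K_0$ of (1). Lemma 2 says that $\mathbb E_{i-1}S_i\le S_{i-1}\sqrt{1-\|w_i\|^2}$. Hence

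$$S_{i-1}K_{i-1}\ \ge\ \|g_i\|^2+(\mathbb E_{i-1}S_i)(\mathbb E_{i-1}K_i).\tag{4}$$

Fix any adversary and put $T_i=\mathbb E_i\sum_{j>i}\|\epsilon_j\|\,\|g_j\|$. We show by backward induction that $T_i\le\sqrt{r_iS_iK_i}$. Both sides vanish at $i=t$. Since $r_i$ is $\mathcal F_{i-1}$-measurable, the induction hypothesis and two applications of Cauchy–Schwarz give

$$\begin{aligned}T_{i-1}&\le\|\epsilon_i\|\,\|g_i\|+\sqrt{r_i}\,\sqrt{(\mathbb E_{i-1}S_i)(\mathbb E_{i-1}K_i)}\\&\le\sqrt{\|\epsilon_i\|^2+r_i}\ \sqrt{\|g_i\|^2+(\mathbb E_{i-1}S_i)(\mathbb E_{i-1}K_i)}.\end{aligned}$$

By (4), this is at most $\sqrt{r_{i-1}S_{i-1}K_{i-1}}$, which completes the induction. Finally, by Lemma 1,

$$|\mathbb E[RG]|\le T_0/b\le\sqrt{S_0K_0}\le(S_0+K_0)/2=S_0-D/2.\qquad∎$$

## F Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Fix an adversary with statistic $G$, and put $\Delta=S_0-\mathbb E[RG]$. We prove that $\Delta\ge0$ and

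$$b\Delta/\Gamma(\Delta)\ \le\ \mathbb E[RL(G)]-\mathrm{Cert}(b)\ \le\ b\Delta\,\Gamma(\Delta).\tag{5}$$

This suffices, because the paced attack has $\Delta=D$, every adversary has $\Delta\ge D/2$ by Lemma 3, and $x/\Gamma(x)$ is increasing.

Write $R=\int_0^1h_x\,dx$ with $h_x=\mathbf 1\{R>x\}$. Thresholds with $\mathbb Eh_x\in\{0,1\}$ contribute nothing to $\Delta$ or to the middle of (5), so we discard them. For the others, let $z_x=\Phi^{-1}(\mathbb Eh_x)$ and $H_x=\mathbf 1\{G>-z_x\}$. Define a measure and a function on pairs of outcomes and thresholds by

$$d\mathfrak m=|H_x-h_x|\,|G+z_x|\,d\mathbb P\,dx,\qquad W=\max(|G|,|z_x|).$$

By (2), $\mathfrak m$ has total mass $\Delta$, so $\Delta\ge0$. By (3) and the mean value theorem,

$$be^{-b^2/2}\!\int e^{-bW}d\mathfrak m\ \le\ \mathbb E[RL(G)]-\mathrm{Cert}(b)\ \le\ be^{-b^2/2}\!\int e^{bW}d\mathfrak m.\tag{6}$$

If $\Delta=0$ we are done, so assume $\Delta>0$.

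Let $f(y)=2|y|e^{y^2/4}$. Then $|G+z_x|e^{W^2/4}\le f(G)+f(z_x)$, and $\mathbb Ef(G)=8/\sqrt{2\pi}$. Also $\mathbb E|H_x-h_x|\le2\Phi(-|z_x|)$ and $|z|\Phi(-|z|)\le\varphi(z)$, so

$$f(z_x)\,\mathbb E|H_x-h_x|\le4/\sqrt{2\pi}.$$

Together these give $\int e^{W^2/4}d\mathfrak m\le12/\sqrt{2\pi}<5$.

Let $\overline{\mathbb E}$ denote expectation under $\mathfrak m/\Delta$, and put $\ell=\ln(5/\Delta)$, so that $\overline{\mathbb E}e^{W^2/4}\le e^\ell$. Jensen's inequality gives $\overline{\mathbb E}W\le2\sqrt\ell$, and then

$$\overline{\mathbb E}e^{-bW}\ge e^{-2b\sqrt\ell}.$$

For the other direction, take $\lambda=b/(b+\sqrt\ell)\le1$. Since $bW\le\lambda W^2/4+b^2/\lambda$, Jensen's inequality gives

$$\overline{\mathbb E}e^{bW}\le e^{\lambda\ell+b^2/\lambda}\le e^{b^2+2b\sqrt\ell}.$$

Substituting these two bounds in (6) proves (5). ∎

**Corollary 1.** The general bound follows from Lemmas 1 and 3, and its optimality is shown in Appendix A. The proof of (5) applies to every feasible pair, so the bound exceeds $\mathrm{Cert}(b)$ when $D>0$.

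For a win/lose game, slide an interval of Gaussian measure $p$ from the centered position to the right half-line. Its first moment $\varphi(y_1)-\varphi(y_2)$ moves continuously from $0$ to $S_0$, so the required $y_1,y_2$ exist. The variable $H=\mathbf 1\{y_1\le G\le y_2\}$ is feasible and has the stated value.

If $y_2=\infty$, then $H$ is optimal by (3). Otherwise, choose $\lambda>0$ so that the strictly convex function $L(y)+\lambda y$ takes equal values at $y_1$ and $y_2$. Then $[y_1,y_2]$ is a sublevel set of this function. Every feasible $R'$ has the same mean as $H$, so

$$\mathbb E\big[(R'-H)(L(G)+\lambda G)\big]\ge0 .$$

Since $\mathbb E[(R'-H)G]\le0$, it follows that $\mathbb E[R'L(G)]\ge\mathbb E[HL(G)]$. ∎

## G Proof of Theorem 2

**The potential.** Fix $\theta\in(0,1/4)$, to be chosen at the end. Constants, including those in $O(\cdot)$, depend only on $b,\rho,\theta$. On $[0,1]\times[0,b^2]$, define

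$$U(v,r)=\Phi(y-\mu),\qquad y=\Phi^{-1}\big(\theta+(1-2\theta)v\big),\qquad \mu=\rho\sqrt{r+\theta}.$$

This function is smooth on the closed rectangle. With $\kappa=(1-2\theta)\mu/(\rho^2\varphi(y))$, differentiation gives

$$U_v=(1-2\theta)e^{\mu y-\mu^2/2},\qquad U_{vv}=\rho^2\kappa U_v,\qquad -U_r=\frac{U_v}{2\kappa}.\tag{7}$$

These three derivatives and $\kappa$ are bounded above and below by positive constants. Since $\Phi$ is increasing and 1-Lipschitz,

$$v-\theta-\sqrt\theta-\sqrt r\ \le\ U(v,r)\ \le\ v+\theta.\tag{8}$$

The map $(v,\mu)\mapsto\Phi(\Phi^{-1}(v)-\mu)$ is uniformly continuous on $[0,1]\times[0,b+1]$. Hence

$$\omega(\theta):=\sup_v\big|U(v,b^2)-\Phi(\Phi^{-1}(v)-\rho b)\big|\to0\qquad\text{as }\theta\to0 .$$

**One round.** Condition on $\mathcal F_{i-1}$, write $v=V_{i-1}$ and $r=r_{i-1}$, and drop the index $i$ elsewhere. Let $m=(\mathbb E|X|^3)^{1/3}$. Then $g=\mathbb E[X\eta]$, $\|g\|\le s\le m$ and $m^3\le s^2$. For $\|\epsilon\|^2\le r$, define the drift

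$$J(\epsilon)=\mathbb E^\epsilon U(v+X,\,r-\|\epsilon\|^2)-U(v,r).$$

The likelihood ratio of this round is $Y=e^{\langle\epsilon,\eta\rangle-\|\epsilon\|^2/2}$. From $\mathbb EY^n=e^{n(n-1)\|\epsilon\|^2/2}$ and $\|\epsilon\|\le b$, we get

$$\mathbb E(Y-1)^4=O(\|\epsilon\|^4),\qquad \mathbb E(Y-1-\langle\epsilon,\eta\rangle)^2=e^{\|\epsilon\|^2}-1-\|\epsilon\|^2=O(\|\epsilon\|^4).$$

Hölder's inequality, together with $\mathbb EX=0$ and $|X|\le1$, now gives

$$\begin{aligned}\mathbb E^\epsilon X&=\langle\epsilon,g\rangle+O(\|\epsilon\|^2s),&\mathbb E^\epsilon|X|&=O(s),\\ \mathbb E^\epsilon X^2&=s^2+O(\|\epsilon\|m^2),&\mathbb E^\epsilon|X|^3&\le m^3+O(\|\epsilon\|m^2).\end{aligned}\tag{9}$$

*Large perturbations and idle rounds.* The function $U$ is convex in $v$, and $-U_r\ge c_0>0$. Therefore

$$J(\epsilon)\ \ge\ c_0\|\epsilon\|^2+U_v\,\mathbb E^\epsilon X\ \ge\ c_0\|\epsilon\|^2-O(\|\epsilon\|s).$$

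So we can fix a constant $C_0\ge\max\kappa$ such that $J(\epsilon)\ge0$ whenever $\|\epsilon\|>C_0s$. In an idle round $\mathbb E^\epsilon X=0$, so $J(\epsilon)\ge0$ for every $\epsilon$.

*Small perturbations.* Suppose that $\|\epsilon\|\le C_0s$. Taylor's theorem at $(v,r)$ gives

$$U(v+X,r-\|\epsilon\|^2)=U+U_vX+\tfrac12U_{vv}X^2-U_r\|\epsilon\|^2+O\big(|X|^3+\|\epsilon\|^2|X|+\|\epsilon\|^4\big).$$

When we take expectations using (9), every error term is $O(m^3)$. By (7), we can complete the square:

$$J(\epsilon)=\frac{U_v}{2\kappa}\|\epsilon+\kappa g\|^2+\frac{\kappa U_v}2\big(\rho^2s^2-\|g\|^2\big)+O(m^3).\tag{10}$$

**Change of measure.** Let $e_i$ be $\mathcal F_{i-1}$-measurable with $0\le e_i\le2s_i^2$. Since $\mathbb E_{i-1}\sum_{j\ge i}s_j^2=V_{i-1}(1-V_{i-1})\le1/4$,

$$\mathbb E\Big(\sum_ie_i\Big)^2\le2\,\mathbb E\sum_ie_i\,\mathbb E_{i-1}\sum_{j\ge i}e_j\le\mathbb E\sum_ie_i .$$

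The likelihood ratio of any attacked game is $\mathbb E_tL(G)$, and $\mathbb EL(G)^2=e^{b^2}$. By Cauchy–Schwarz,

$$\mathbb E^\epsilon\sum_ie_i\le e^{b^2/2}\Big(\mathbb E\sum_ie_i\Big)^{1/2}.\tag{11}$$

**Part (b).** Put $e_i=m_i^3+(\|g_i\|^2-\rho^2s_i^2)_+$ in rounds that are not idle, and $e_i=0$ in idle rounds. The cases above show that every adversary has drift at least $-O(e_i)$ in round $i$. Summing over rounds and using (8) and (11),

$$\begin{aligned}\mathbb E^\epsilon R&\ge\mathbb E^\epsilon U(V_t,r_t)-\theta\\&\ge\Phi(\Phi^{-1}(p)-\rho b)-\omega(\theta)-\theta-O\big(\sqrt{\Lambda+\nu^+}\big).\end{aligned}$$

**Part (a).** Put $e_i=m_i^3+(\rho^2s_i^2-\|g_i\|^2)_+$ in every round. The adversary plays

$$\epsilon_i=-\kappa(V_{i-1},r_{i-1})\,g_i$$

until the first round $N$ in which this would exceed the remaining budget. From round $N$ on, it plays zero. Set $N=t+1$ if there is no such round. Then $\{i<N\}\in\mathcal F_{i-1}$ and $\mathbb E^\epsilon R=\mathbb E^\epsilon V_{N-1}$.

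For $i<N$ we have $\|\epsilon_i\|\le C_0s_i$, and the square in (10) vanishes. Hence

$$\mathbb E^\epsilon U(V_{N-1},r_{N-1})\le U(p,b^2)+O\Big(\mathbb E^\epsilon\sum_ie_i\Big).$$

It remains to bound $V_{N-1}-U(V_{N-1},r_{N-1})$.

- If $N=t+1$, then $V_{N-1}\in\{0,1\}$, and the difference is at most $1-U(1,b^2)\le\omega(\theta)$.
- If $N\le t$, then $\sqrt{r_{N-1}}<C_0m_N\le\theta+C_0^3m_N^3/\theta^2$. By (8), the difference is at most $2\theta+\sqrt\theta+O(e_N)$.

Using (11), we obtain

$$\mathbb E^\epsilon R\le\Phi(\Phi^{-1}(p)-\rho b)+2\omega(\theta)+2\theta+\sqrt\theta+O\big(\sqrt{\Lambda+\nu^-}\big).$$

Choosing $\theta$ with $2\omega(\theta)+2\theta+\sqrt\theta\le\alpha$ proves both parts. ∎

## H Proofs of Corollaries 2 and 3

**Corollary 2.** Let $(W_u)_{0\le u\le1}$ be the clean path. By Itô's representation theorem, there is an adapted square-integrable process $\psi$ such that

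$$M_u:=\mathbb P[W\in E\mid W_{[0,u]}]=p+\int_0^u\psi\cdot dW .$$

So $M$ is a continuous martingale with values in $[0,1]$, and $V_i=M_{i/t}$.

By uniform continuity and bounded convergence, $\mathbb E\max_iX_i^2\to0$. Also,

$$\mathbb E\Big(\sum_iX_i^2\Big)^2=\mathbb E\sum_iX_i^4+2\,\mathbb E\sum_iX_i^2\,V_i(1-V_i)\le1 .$$

Since $\sum_i|X_i|^3\le\max_i|X_i|\sum_iX_i^2$, Cauchy–Schwarz gives $\Lambda\to0$.

Now take $\rho=1$. By orthogonality of martingale increments,

$$\nu^-=\min_{(c_i)}\ \mathbb E\Big(R-p-\sum_i\langle c_i,\eta_i\rangle\Big)^2,$$

where $c_i$ ranges over square-integrable $\mathcal F_{i-1}$-measurable vectors and the minimum is at $c_i=g_i$. The sums $\sum_i\langle c_i,\eta_i\rangle$ are the Itô integrals of adapted step processes on the grid of mesh $1/t$. Such processes approximate $\psi$ in $L^2$ as $t\to\infty$, so $\nu^-\to0$ by the Itô isometry.

Theorem 2(a) now shows that the slack tends to zero. By Theorem 1, so do $D$ and $\mathrm{Att}(b)-\mathrm{Cert}(b)$. ∎

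**Corollary 3.** Split each round in two. The first part receives the offset and reveals the action $a_i$. The second part is idle and reveals the next token. Every adversary for the original game is also an adversary for the split game, and in the first part the change in win probability is $A_i$.

Condition on the past, so that $A_i$ is a function of $a_i$. Fix a unit vector $u$, and put $\zeta=\langle u,\eta_i\rangle$ and $\hat\zeta=\mathbb E[\zeta\mid a_i]$. The variable $\hat\zeta$ takes at most $k$ values, so

$$\mathbb E\hat\zeta^2=1-\mathbb E(\zeta-\hat\zeta)^2\le\rho_k^2 .$$

By Cauchy–Schwarz, $\langle u,g_i\rangle=\mathbb E[A_i\hat\zeta]\le\rho_ks_i$. Thus $\|g_i\|\le\rho_ks_i$ in the first part of each round, and the gradient is zero in idle rounds. So $\nu^+=0$ for $\rho=\rho_k$.

Theorem 2(b), with the idle rounds omitted, gives the bound. Appendix A shows that $\rho_k$ cannot be decreased. ∎
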